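# When Quantized Asynchronous Federated Learning Forgets: Final-Model Privacy from Rounding Noise for Contractive Clients and Small Mixing Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—In quantized asynchronous federated learning, a server mixes randomly rounded client models into a global model with weight α. We ask whether the rounding noise alone protects the training data from an observer of the final model. We consider one-bit unbiased rounding with inputs kept away from the two levels, local updates that contract by a factor 1−γ (as for smooth strongly convex losses), and data-independent schedules with staleness at most 1/α. Let L be the logarithm of d/(αδh), for dimension d, failure probability δ and release precision h. If α ≤ cγ⁴/L⁴, the released model forgets all but the last O(L/(αγ)) rounds. Its differential privacy loss is therefore bounded independently of the training time, with no added noise. Under the same conditions and after a burn-in, the final model obeys the unquantized sensitivity bound in Wasserstein distance, up to constants and an additive δ. A restriction on α is necessary. Whenever an associated Bernoulli convolution is singular, there are well-conditioned problems in which one early record stays recoverable for a number of rounds exponential in d.**

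***Index Terms*—Asynchronous Federated Learning, Quantization, Differential Privacy, Privacy Amplification by Iteration, Bernoulli Convolutions**

## I. Introduction

Terminal devices that train a shared model have narrow uplinks, unequal speeds and sensitive data. QuAsyncFL, proposed by Liu *et al.* [1], addresses the first two constraints. Each client rounds its local model by natural compression [2], and the server mixes every arriving message into the global model with a fixed weight α, as in [3]. Liu *et al.* also present the scheme as protecting client data, but give no privacy bound. Since the rounding is random, one may hope that it provides privacy at no further cost.

Two existing theories bear on this hope. The first treats each quantized message as a private mechanism [4]–[6] and adds up the losses, so its bound grows with the number of rounds. The second is privacy amplification by iteration [7]–[9]. It shows that the privacy loss of the *final* model stops growing, but it relies on continuous noise, usually Gaussian.

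The second argument does not carry over to rounding. It keeps two runs close by giving them the same noise. For one-bit rounding $Q$ in dimension $d$, however, every coupling satisfies

$$E\|Q(u)-Q(u')\|^2\ge 2\|u-u'\|_1, \tag{1}$$

and the right side can equal $2\sqrt d\,\|u-u'\|$. Rounding can thus expand small differences far more than a local update contracts them.

We show that the mixing weight can remove this obstacle. The global model is a geometrically weighted sum of past bits. When α is small, the old bits hide the discreteness of the new ones. Our contributions are as follows. All concern one-bit rounding with a margin and contractive local updates.

- **Stability.** If α is below an inverse polylogarithmic threshold and staleness is at most 1/α, then after a burn-in the law of the final model obeys the unquantized sensitivity bound, up to constants and a small additive term (Theorem 1).
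- **Privacy without added noise.** In the same regime, the final model released at finite precision forgets all but a window of rounds logarithmic in $d$. Its privacy loss is bounded uniformly in the training time (Theorem 2). To our knowledge, this is the first such guarantee from quantization noise alone.
- **An obstruction.** If a Bernoulli convolution determined by α is singular, the model can remember one record for exponentially long (Theorem 3). For inputs allowed to use two thirds of the range between the levels, this covers both weights selected in [1].

Section II gives the model and Section III the results. Section IV discusses their consequences, Section V reviews related work, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Architecture and Threat Model

There are $N$ clients with $n$ records each, and one server. The observer sees only the model released after $T$ rounds. The observer may know the schedule, the initial model and all records but one.

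A release $M$ is *(ε,δ)-differentially private* if $P(M\in A)\le e^{\varepsilon}P(M'\in A)+\delta$ for every event $A$, whenever $M$ and $M'$ come from datasets that differ in one record. Norms are Euclidean unless marked, and $\mathcal W_p$ is the $p$-Wasserstein distance.

### B. Model Quantization

Fix $\rho\in(0,1)$. For $u\in[-\rho,\rho]^d$, the vector $Q(u)\in\{-1,1\}^d$ has independent coordinates with

$$P(Q(u)_j=1)=\frac{1+u_j}{2}.$$

This is the rounding rule of [1, Eq. (4)] and [2] with an offset: natural compression sends $3+u_j$ to $3+Q(u)_j\in\{2,4\}$. The margin $1-\rho$ keeps the noise from vanishing. Constants $c,C$ depend only on ρ.

### C. Asynchronous Federated Learning

Let $\lambda=1-\alpha$ and $w_0\in[-1,1]^d$. The server update is

$$w_{t+1}=\lambda w_t+\alpha q_t,\qquad q_t=Q\big(U_t(w_{r_t})\big). \tag{2}$$

Here $U_t$ is the local update of the client whose message arrives in round $t$. That client read the model at time $r_t$, where $\max(0,t-\tau)\le r_t\le t$. The schedule and any minibatch choices are independent of the data and of the rounding, so we treat them as fixed.

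*Assumption 1:* Each $U_t:\mathbb R^d\to[-\rho,\rho]^d$ is $(1-\gamma)$-Lipschitz, where $0<\gamma\le1$.

We compare two runs $w,w'$ with the same schedule and initial model. Their maps $U_t,U'_t$ satisfy Assumption 1, and we write

$$s_t=\sup_w\|U_t(w)-U'_t(w)\|\le2\sqrt d .$$

For example, let the client loss $F_i$ be $m$-strongly convex and β-smooth. Let $U_t(w)$ be the result of $H$ gradient steps from $w$ on the regularized loss $F_i(v)+\frac\mu2\|v-w\|^2$ of [1]. Each step has size $\eta\le1/(\beta+\mu)$ and is projected onto $[-\rho,\rho]^d$. Induction over the steps gives Assumption 1 with

$$\gamma=\frac{m}{m+\mu}\Big(1-(1-\eta(m+\mu))^H\Big).$$

If the gradients of any two records differ by at most $G$, replacing one record gives $s_t\le\gamma G/(mn)$ in the rounds of its owner, and $s_t=0$ in the others. The clients may be arbitrarily heterogeneous.

## III. Privacy Analysis

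### A. The Small-Weight Regime

For $\delta\in(0,1/4]$ and $h\in(0,1]$, put

$$L=\log\frac{d}{\alpha\delta h},\qquad W=\Big\lceil\frac{C_0L}{\alpha\gamma}\Big\rceil,\qquad \zeta=e^{-40L}.$$

The precision $h$ matters only in Theorem 2 and may be set to 1 elsewhere.

*Assumption 2:* $\alpha\le c_0\gamma^4/L^4$ and $\tau\le1/\alpha$.

Each result that uses Assumption 2 holds for sufficiently small $c_0$ and sufficiently large $C_0$, depending only on ρ. Under it, each of $d,1/\alpha,1/\gamma,1/\delta,1/h$ and $L$ is at most $e^L$. So is any fixed constant, once $c_0$ is small.

### B. Quantization and Smoothing

We begin with the standard composition bound.

*Lemma 1:* Consider two laws $P,P'$ on a finite sequence of sign vectors. Given any history, suppose the $t$-th vector is $Q(u_t)$ under $P$ and $Q(u'_t)$ under $P'$, with $\|u_t-u'_t\|\le s_t$. Let $V=\sum_t s_t^2$ and

$$\varepsilon(V,\delta)=\frac{V}{1-\rho^2}+\frac{\sqrt{2V\log(1/\delta)}}{1-\rho}.$$

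Then $P(A)\le e^{\varepsilon(V,\delta)}P'(A)+\delta$ for every $A$, and the total variation distance is at most $C\sqrt V$.

*Proof:* One bit contributes $\log\frac{1+qu}{1+qu'}$ to the log-likelihood ratio. This is at most $|u-u'|/(1-\rho)$ in absolute value, and its conditional mean is at most $(u-u')^2/(1-\rho^2)$. Hoeffding's lemma and the Chernoff bound give the first claim. Pinsker's inequality gives the second. ∎

A slowly decaying weighted sum of bits can absorb any bounded real shift, apart from structure at a negligible scale.

*Lemma 2:* Let Assumption 2 hold. Put $K=\lceil C_1L/\gamma^2\rceil$ with $C_1$ sufficiently large, put $k_*=\lceil200KL\rceil$, and let $e^{-2/K}\le\omega\le e^{-1/(2K)}$. Let

$$S=\sum_{k=1}^{k_*}\omega^kY_k+\zeta Z,$$

where the $Y_k$ are signs with means in $[-\rho,\rho]$, $Z$ is standard Gaussian, and all are independent. For every $|x|\le2$ and Borel set $A$,

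$$P(S+x\in A)\le e^{\gamma/12}P(S\in A)+\zeta .$$

*Proof:* See Appendix A. ∎

The bits in (2) are not independent, because each affects all later messages. The next lemma deals with this feedback. It uses three definitions.

- A *padded run* is (2) with $\alpha\zeta Z_t$ added in a chosen set of rounds, where the $Z_t$ are independent standard Gaussian vectors. Padding is only a proof device.
- We regard message $t$ as drawn at time $r_t$ and delivered at time $t$. The *state* $X_s=\big(w_s,(q_t)_{r_t<s\le t<T}\big)$ consists of the model and the messages in flight. It is a Markov chain.
- The state $X_{t+1}^{(j)}$ is obtained from $X_{t+1}$ by replacing the bit $q_{t,j}$ with an independent uniform variable on $[-1,1]$.

*Lemma 3:* Let Assumptions 1 and 2 hold, and let $t\ge201L/\alpha$ be a padded round. For every coordinate $j$ and event $A$,

$$P(X^{(j)}_{t+1}\in A)\le e^{\gamma/4}P(X_{t+1}\in A)+12\zeta .$$

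The same holds with the two states exchanged.

*Proof:* See Appendix B. ∎

### C. Stability and Privacy

Define the discounted sensitivity

$$\Delta=2\alpha\sum_{t<T}e^{-\alpha\gamma(T-1-t)/8}\,s_t . \tag{3}$$

Up to the constants 2 and 8, this is the usual bound on $\|w_T-w'_T\|$ for the unquantized algorithm.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $T\ge W$.

(a) If $\psi:\mathbb R^d\to[\delta,1]$ and $\log\psi$ is $B$-Lipschitz with $B\le\sqrt{2L/\alpha}$, then

$$|\log E\psi(w_T)-\log E\psi(w'_T)|\le B\Delta+\delta .$$

(b) The laws of $w_T$ and $w'_T$ satisfy $\mathcal W_1\le\Delta+\delta$.

*Proof:* See Appendix C. ∎

Let $[w]_h$ denote deterministic rounding of every coordinate to the nearest multiple of $h$.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $T\ge1$ be arbitrary.

(a) If $s_t=0$ for all $t\ge T-W$, then $[w_T]_h$ and $[w'_T]_h$ are within total variation distance $\delta/2$, however large the earlier $s_t$ are.

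(b) In general, let $V=\sum_{t=\max(0,T-W)}^{T-1}s_t^2$. For every $A$,

$$P([w_T]_h\in A)\le e^{\varepsilon(V,\delta/2)}P([w'_T]_h\in A)+\delta .$$

In particular, if $s_t\le s$ for all neighboring datasets, the release is $(\varepsilon(Ws^2,\delta/2),\delta)$-differentially private for every $T$.

*Proof:* See Appendix D. ∎

A server that is willing to add noise once can calibrate it to Δ.

*Corollary 1:* In the setting of Theorem 1, let $0<\varepsilon\le1$, and let Δ bound (3) over all neighboring datasets. Suppose that

$$\sigma\ge\max\Big\{\sqrt\alpha,\ \frac{\Delta\sqrt{2\log(1/\delta)}}{\varepsilon}\Big\}.$$

Then $w_T+\sigma Z$, with $Z$ standard Gaussian, is $(\varepsilon,7\delta)$-differentially private.

*Proof:* See Appendix D. ∎

### D. Weights That Prevent Forgetting

For $|u|<1$, let $\nu_u$ be the law of $\alpha\sum_{k\ge0}\lambda^kY_k$, where the $Y_k$ are independent signs of mean $u$. This is a biased *Bernoulli convolution*. It is the stationary law of one coordinate of (2) when the quantizer input is constantly $u$.

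*Theorem 3:* Suppose that $\nu_u$ is singular with respect to Lebesgue measure for some $|u|<\rho$. Fix $\ell\in(0,1)$. There are integers $n$ and $T_0$, independent of $d$, such that for every $d$ there is a two-client problem with the following properties.

1. Each client has $n$ records. Every record's loss is $(1-\ell)$-strongly convex and $(1+\ell)$-smooth.
2. The local update is one projected gradient step of size 1. It satisfies Assumption 1 with $\gamma=1-\ell$.
3. One record of client 1 takes one of two values. Suppose client 1 supplies the first $T_0+\tau$ messages and client 2 all later ones. For every $T\ge T_0+\tau$ and $h\le1/n$, this record can be recovered from $[w_T]_h$ with error probability at most $2T\exp(-d/(128n^4))$.

*Proof:* See Appendix E. ∎

The unquantized algorithm forgets the same record at a geometric rate, since its updates are contractions. The long memory is created by the quantizer.

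## IV. Performance Evaluation

The evaluation in this section is analytical.

### A. Accuracy

Let $\hat w_t$ follow (2) without quantization, and let $x_t=E\|w_t-\hat w_t\|^2$. Unbiasedness and convexity give $x_{t+1}\le\lambda x_t+\alpha(1-\gamma)x_{r_t}+\alpha^2d$. Hence $x_t\le\alpha d/\gamma$ for all $t$.

When Theorem 2 applies with $Ws^2\le1$, it follows that

$$\varepsilon^2\,E\|w_T-\hat w_T\|^2\le C\,d\,(s/\gamma)^2\,L\log(1/\delta).$$

This is within a factor $O(L)$ of the classical Gaussian mechanism at sensitivity $s/\gamma$.

Suppose next that each client reports at most once in any $N$ consecutive rounds, with $N\le1/\alpha$. In the example of Section II-C, summing (3) gives $\Delta\le18G/(mnN)$. Corollary 1 then uses the same order of sensitivity as centralized training on all $nN$ records.

### B. Release Precision

Some rounding of the release is necessary in Theorem 2. A rational $\lambda\in(0,1)$ is not a root of any nonzero polynomial with coefficients in $\{0,\pm1\}$. For rational α, the exact $w_T$ therefore determines every message ever sent. The precision enters the theorem only through $\log(1/h)$.

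### C. Performance under Different Weights

Let $\mathsf H$ be the binary entropy in nats. The measure $\nu_u$ is singular if

$$\mathsf H\big((1+u)/2\big)<\log(1/\lambda).$$

Indeed, the typical words of length $k$ carry mass tending to one, on intervals of total length $e^{k(\mathsf H+o(1))}\lambda^k\to0$. Theorem 3 therefore applies in each of these cases:

- $\rho\ge1/2$ and $\alpha\ge0.44$.
- $\rho>0.6$ and $\alpha\ge0.4$. This includes the weights 0.4 and 0.5 selected in [1].
- Any α, once ρ is close enough to 1. The margin thus cannot be dropped.

The arithmetic of α also matters. Erdős [10] proved that $\nu_0$ is singular when $1/\lambda\in(1,2)$ is a Pisot number. Forgetting therefore fails for every margin at $\alpha=(3-\sqrt5)/2\approx0.382$.

Finally, $\nu_0$ is either singular or absolutely continuous [11]. A version of Theorem 2(a) with a threshold on α independent of $d$ would thus imply absolute continuity for *every* λ close to 1. To our knowledge this is open. It is known for almost every such λ [12] and for certain algebraic ones [13].

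## V. Related Work

Table I compares the closest results.

**Privacy of Quantized Messages.** Randomized quantizers have been analyzed as private mechanisms in [4]–[6], and Lemma 1 is a bound of that kind. Other work adds discrete noise [14] or discretizes Gaussian noise [15]. These guarantees are composed over rounds. They hold against stronger observers than ours, but they grow with $T$.

**Privacy of the Final Iterate.** Amplification by iteration is due to Feldman *et al.* [7]. Bounds that converge in $T$ were obtained for strongly convex losses in [8] and for convex losses on bounded domains in [9]. Theorem 2 is a counterpart for one-bit rounding under asynchrony. Leakage through low-order digits, as in Section IV-B, recalls [16].

**Stochastic Rounding.** Shin and Park [17] show that stochastic rounding on a fixed-point grid makes stability depend polynomially on the dimension, through the effect in (1). The work [18] shows that rounding errors can sustain themselves for exponentially long on quadratics. These works study iterates confined to the grid, without server mixing. Theorems 1 and 3 give conditions under which mixing does and does not remove such effects.

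**Techniques.** Appendix A uses classical exponential tilting and Fourier inversion. Appendix B is a leave-one-out argument. Appendix C follows the Bakry–Émery method of propagating gradient bounds [19], and its comparison of runs with identical bits is akin to asymptotic coupling [20]. The new step is Lemma 3, which turns discrete differences into gradients one coordinate at a time, without a polynomial loss in $d$.

TABLE I. COMPARISON WITH THE CLOSEST PRIVACY RESULTS

| Reference | Source of privacy | Observer sees | Bound uniform in $T$ |
|---|---|---|---|
| [4]–[6] | Randomized quantizer | Messages or their sums | No |
| [8], [9] | Added Gaussian noise | Final model | Yes |
| Theorem 2 | One-bit rounding | Rounded final model | Yes, under Assumptions 1 and 2 |

## VI. Conclusion and Future Work

**Conclusion.** With contractive clients, a margin, bounded staleness and a small mixing weight, one-bit rounding gives a final-model privacy bound that does not grow with training. For weights with a singular Bernoulli convolution, the same rounding can preserve a record for exponentially long.

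**Limitations and Future Work.** The guarantees do not cover observers of intermediate models, or nonconvex training in general. The constants are not optimized, and we do not locate a sharp threshold in α. Theorem 2 charges recent messages at their full cost, and we obtain the further gain from averaging over clients only with the added noise of Corollary 1. Whether rounding alone gives that gain remains open.

## Appendix A: Proof of Lemma 2

Let $p$ be the density of $S$. For $|\theta|\le1$, let $p_\theta(y)\propto e^{\theta y}p(y)$ be the tilted density. Under this tilt the summands stay independent, the Gaussian keeps its variance, and the means of the signs stay bounded away from $\pm1$. Since $\sum_k\omega^{2k}\asymp K$, the tilted variance is $v_\theta\asymp K$.

Let φ be the characteristic function of the centered tilted sum. A sign $Y$ of mean $a$ has $|Ee^{i\xi Y}|^2=1-(1-a^2)\sin^2\xi$. We consider three ranges.

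*Range $|\xi|\le1$.* The $k$-th factor of φ differs from the Gaussian factor of equal variance by at most $C\omega^{3k}|\xi|^3$. Both have modulus at most $e^{-c\omega^{2k}\xi^2}$. Telescoping the product gives

$$|\varphi(\xi)-e^{-v_\theta\xi^2/2}|\le CK|\xi|^3e^{-cK\xi^2},$$

whose integral is $O(1/K)$.

*Range $1<|\xi|\le\zeta^{-2}$.* We have $\omega^{k_*}\le e^{-100L}\le\zeta^2/4$. So at least $K/2$ indices satisfy $\omega^k|\xi|\in[1/4,1]$, and $|\varphi(\xi)|\le e^{-cK}$. The integral is at most $2e^{80L-cK}$, which is $O(1/K)$ for large $C_1$.

*Range $|\xi|>\zeta^{-2}$.* The factor $e^{-\zeta^2\xi^2/2}$ has integral at most $2e^{-1/(2\zeta^2)}=O(1/K)$.

By Fourier inversion, $p_\theta$ is uniformly within $C/K$ of the Gaussian density with the same mean and variance. If $y$ is that mean and $|x|\le2$, then

$$p_\theta(y+x)/p_\theta(y)=1+O(K^{-1/2}).$$

By Hoeffding's bound, $|S-ES|\le C\sqrt{KL}$ except with probability ζ. The tilted mean has derivative $v_\theta\asymp K$ in θ. Hence every $y$ in this range is the mean of $p_\theta$ for some $|\theta|\le C\sqrt{L/K}\le1$. For such $y$ and large $C_1$,

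$$\frac{p(y)}{p(y+x)}=e^{\theta x}\frac{p_\theta(y)}{p_\theta(y+x)}\le e^{C\sqrt{L/K}}\le e^{\gamma/12}.$$

Integrating over $y\in A-x$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Take $K$ and $k_*$ from Lemma 2. For small $c_0$ we have $\alpha K\le1/4$. Put $M=\lfloor1/(\alpha K)\rfloor$ and $\omega=\lambda^M$. Then ω lies in the range required by Lemma 2, and $k_*M\le201L/\alpha\le t$.

Call the bits $Y_k=q_{t-kM,j}$, for $1\le k\le k_*$, *free*. The sample space consists of the messages drawn by time $t$, the Gaussians up to round $t$, and the uniform variable. Both states in the lemma are functions on this space.

**The shadow model.** Define $\bar w_s$ by the same recursion as $w_s$, using the same Gaussians and non-free bits, but with each $Y_k$ replaced by

$$m_k=U_{t-kM}(\bar w_{r_{t-kM}})_j .$$

By induction, $\bar w_s$ and $m_k$ do not depend on the free bits. For $s\le t$ we have $w_s=\bar w_s+y_s\mathbf e_j$, where

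$$y_s=\alpha\sum_{k:\ t-kM<s}\lambda^{s-1-(t-kM)}(Y_k-m_k).$$

Let $R=C_2\alpha\sqrt{KL}$. Consider three laws on the sample space:

- Under $P$, the local maps read $w_s$. This is the true law.
- Under $P^*$, they read $\bar w_s+\operatorname{clip}_{[-R,R]}(y_s)\,\mathbf e_j$.
- Under $\bar P$, they read $\bar w_s$.

**Comparing the laws.** Under $\bar P$, given all other variables, the free bits are independent with means $m_k$. The squared coefficients in $y_s$ sum to at most $C\alpha^2K$. For large $C_2$, Hoeffding's bound and a union bound over at most $k_*M$ times give

$$\bar P\big(\max_{s\le t}|y_s|>R\big)\le\zeta .$$

The conditional means under $P^*$ and $\bar P$ differ for at most $k_*M+\tau$ messages, each by at most $R$ in norm. Condition on the Gaussians and apply Lemma 1 with

$$V\le(k_*M+\tau)R^2\le C\alpha L^3/\gamma^2 .$$

Assumption 2 gives $\varepsilon(V,\zeta)\le\gamma/12$. Thus, on every event, each of $P^*$ and $\bar P$ is at most $e^{\gamma/12}$ times the other, plus ζ.

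The laws $P$ and $P^*$ agree on outcomes with $\max_s|y_s|\le R$. Their total variation distance is therefore at most $P^*(\max_s|y_s|>R)\le3\zeta$.

**Comparing the states.** Under $\bar P$, condition on everything except the free bits and $Z_{t,j}$. No message in the sample space reads $w_{t+1}$, so $Z_{t,j}$ is still an independent standard Gaussian. All components of the two states are now fixed and equal, except coordinate $j$ of the model. In each state that coordinate equals $\alpha S$ plus a constant, with $S$ as in Lemma 2. The two constants differ by at most $2\alpha$.

Lemma 2 thus compares the two states under $\bar P$, in both directions. Pass from $P$ to $\bar P$, apply this comparison, and pass back. The factors multiply to $e^{\gamma/4}$, and the additive errors total at most $12\zeta$. ∎

## Appendix C: Proof of Theorem 1

We use the following fact. If $0\le\psi\le1$ and $Ee^{\theta Y}\le e^{v\theta^2/2}$ for all θ, then

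$$E[\psi Y]\le E\psi\,\sqrt{2v\log(1/E\psi)}. \tag{4}$$

Indeed, Jensen's inequality under the measure with density $\psi/E\psi$ gives $\theta E[\psi Y]/E\psi\le\log(1/E\psi)+v\theta^2/2$. Optimizing θ proves (4).

By mollification we may assume that the maps and $\log\psi$ are $C^1$. This preserves their ranges and Lipschitz bounds and does not increase $s_t$. The expectations converge because $T$ is finite. Set

$$t_1=T-\Big\lceil\frac{100L}{\alpha\gamma}\Big\rceil,\qquad t_0=t_1-\tau-\Big\lceil\frac{40L}{\alpha}\Big\rceil .$$

Then $T-t_0\le143L/(\alpha\gamma)$, and $t_0\ge201L/\alpha$ for large $C_0$. In Steps 1–3, all rounds $t\ge t_0$ are padded. Write $\Psi_s(X_s)=E[\psi(w_T)\mid X_s]$. Gradients of $\Psi_s$ are taken in the model component, and $J_t$ is the Jacobian of $U_t$ at $w_{r_t}$.

**Step 1: A pointwise bound.** Move $w_s$ in a unit direction $v$ while keeping all bits fixed. Then $w_{s'}$ moves at velocity $\lambda^{s'-s}v$. Differentiating both ψ and the probabilities of the bits gives

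$$\langle\nabla\Psi_s,v\rangle=\lambda^{T-s}E[\langle\nabla\psi(w_T),v\rangle\mid X_s]+E[\psi(w_T)Y\mid X_s],$$

$$Y=\sum_{t:\,r_t\ge s}\lambda^{r_t-s}\sum_j\frac{(J_tv)_j\,q_{t,j}}{1+q_{t,j}U_t(w_{r_t})_j}.$$

The summands of $Y$ are conditionally centered, and $\|J_tv\|\le1$. Also $\sum_{t:r_t\ge s}\lambda^{2(r_t-s)}\le\tau+1/\alpha\le2/\alpha$. By Hoeffding's lemma, (4) applies with variance proxy $C/\alpha$. Since $\psi\ge\delta$, at every state

$$\|\nabla\log\Psi_s\|\le B_1:=C\sqrt{L/\alpha}. \tag{5}$$

Assumption 2 gives $2\alpha B_1\le\gamma/4$.

**Step 2: Propagating the gradient.** Let $D_t$ be the gradient of $E[\psi(w_T)\mid X_{r_t}]$ with respect to the mean of message $t$. The chain rule gives

$$\nabla\Psi_s=\lambda E[\nabla\Psi_{s+1}\mid X_s]+\sum_{t:\,r_t=s}J_t^{\top}D_t .$$

Define

$$a_s^2=\frac{E[\|\nabla\Psi_s\|^2/\Psi_s]}{E\psi(w_T)},\qquad b_t^2=\frac{E[\|D_t\|^2/\Psi_{r_t}]}{E\psi(w_T)} .$$

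Then $a_T\le B$. Since $\Psi_s=E[\Psi_{s+1}\mid X_s]$, the triangle inequality and the conditional Cauchy–Schwarz inequality give

$$a_s\le\lambda a_{s+1}+(1-\gamma)\sum_{t:\,r_t=s}b_t . \tag{6}$$

The coordinate $D_{t,j}$ is half the difference between the conditional expectations given $q_{t,j}=1$ and given $q_{t,j}=-1$. Given $X_{r_t}$, this bit is independent of every other ingredient of $X_{t+1}$, because it enters no model before $w_{t+1}$. The fundamental theorem of calculus gives

$$D_{t,j}=\alpha\,E\big[\partial_j\Psi_{t+1}(X^{(j)}_{t+1})\mid X_{r_t}\big].$$

The models in $X^{(j)}_{t+1}$ and $X_{t+1}$ are within $2\alpha$ of each other. So (5) gives $E[\Psi_{t+1}(X^{(j)}_{t+1})\mid X_{r_t}]\le e^{\gamma/4}\Psi_{r_t}$. Put $g_j=(\partial_j\Psi_{t+1})^2/\Psi_{t+1}$, which lies in $[0,B_1^2]$. By Cauchy–Schwarz,

$$D_{t,j}^2/\Psi_{r_t}\le\alpha^2e^{\gamma/4}E\big[g_j(X^{(j)}_{t+1})\mid X_{r_t}\big].$$

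For $t\ge t_0$, Lemma 3 applied to the level sets of $g_j$ gives

$$Eg_j(X^{(j)}_{t+1})\le e^{\gamma/4}Eg_j(X_{t+1})+12\zeta B_1^2 .$$

All $d$ terms on the right are now evaluated at the same state, so they sum to a squared gradient norm. Since $12\zeta dB_1^2/\delta\le\zeta^{2/3}$, we obtain

$$b_t\le\alpha e^{\gamma/4}\,(a_{t+1}+\zeta^{1/3}),\qquad t\ge t_0 . \tag{7}$$

**Step 3: Changing the maps after $t_0$.** Suppose two padded runs have the same maps before $t_0$. Interpolate by $(1-\theta)U_t+\theta U'_t$, which satisfies Assumption 1. Differentiating the transition probabilities and applying Cauchy–Schwarz gives

$$\Big|\frac{d}{d\theta}\log E\psi(w_T)\Big|\le\sum_{t\ge t_0}\frac{s_tE\|D_t\|}{E\psi(w_T)}\le\sum_{t\ge t_0}s_tb_t .$$

Define $x_s=0$ for $s\le t_0$, and for $t\ge t_0$ put

$$z_t=(1-\gamma)x_{r_t}+s_t,\qquad x_{t+1}=\lambda x_t+\alpha e^{\gamma/4}z_t .$$

Multiply (6) by $x_s$, sum over $t_0\le s<T$, add $\sum_t s_tb_t$, and apply (7). This gives

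$$\sum_t x_ta_t+\sum_t s_tb_t\le\sum_t x_{t+1}a_{t+1}+2\alpha\zeta^{1/3}\sum_t z_t ,$$

with all sums over $t_0\le t<T$. After cancellation,

$$\sum_t s_tb_t\le Bx_T+2\alpha\zeta^{1/3}\sum_t z_t .$$

Put $\kappa=\alpha\gamma/8$. Since $\kappa\tau\le\gamma/8$,

$$\lambda+\alpha e^{\gamma/4}(1-\gamma)e^{\kappa\tau}\le1-\alpha\gamma/4\le e^{-\kappa}.$$

By linearity and induction, $x_s\le2\alpha\sum_{t_0\le t<s}e^{-\kappa(s-1-t)}s_t$. In particular $x_s\le64\sqrt d/\gamma$, so $2\alpha\sum_tz_t\le e^{3L}$. Integrating over θ gives

$$|\log E\psi(w_T)-\log E\psi(w'_T)|\le2\alpha B\sum_{t=t_0}^{T-1}e^{-\kappa(T-1-t)}s_t+e^{-10L}. \tag{8}$$

**Step 4: Removing the padding and the early rounds.** We estimate the change in $\log E\psi(w_T)$ under three operations.

(i) *Padding the rounds $t\ge t_0$.* For identical bits, padding moves each model by a Gaussian vector of mean square at most $\zeta^2d$. Condition on the Gaussians and use the total variation bound of Lemma 1. Since ψ is $B$-Lipschitz, $E\psi$ changes by at most $C\zeta\sqrt d\,(\sqrt{T-t_0}+B)$. As $\psi\ge\delta$, its logarithm changes by at most $e^{-10L}$.

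(ii) *Replacing the maps of rounds $t_0\le t<t_1$ by zero in a padded run.* By (8), the change is at most $64B\sqrt d\,e^{-12L}/\gamma+e^{-10L}\le e^{-8L}$.

(iii) *After (ii), replacing the maps before $t_0$.* The later process depends on those rounds only through $w_{t_0}\in[-1,1]^d$. Every remaining nonzero map reads a model at a time at least $t_0+40L/\alpha$. For identical later bits and Gaussians, changing $w_{t_0}$ moves these models, and $w_T$, by at most $2\zeta\sqrt d$. As in (i), the change is at most $e^{-10L}$.

Start from the first run and apply (i) and (ii). Replace $U_t$ by $U'_t$ for $t\ge t_1$ using (8), and for $t<t_0$ using (iii). Then undo (ii) and (i) to reach the second run. The total change is at most $B\Delta+6e^{-8L}\le B\Delta+\delta$. This proves (a).

**Step 5: Part (b).** Let $f$ be 1-Lipschitz on $[-1,1]^d$ with $f(0)=0$. Extend it by projection onto the cube, so that $|f|\le\sqrt d$. Apply (a) with

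$$\delta'=\frac{\delta^2}{4d},\qquad B=\sqrt{\delta'/d},\qquad\psi=e^{B(f-\sqrt d)}.$$

Using $\delta'$ at most doubles $L$, which only changes $c_0$ and $C_0$. By Jensen's inequality and Hoeffding's lemma, $0\le\log E\psi-B(Ef-\sqrt d)\le B^2d/2$ for both runs. Hence

$$|Ef(w_T)-Ef(w'_T)|\le\Delta+\delta'/B+Bd/2\le\Delta+\delta .$$

Kantorovich–Rubinstein duality completes the proof. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** If $T\le W$, the runs have the same law. Otherwise $\Delta\le64\sqrt d\,e^{-\alpha\gamma W/8}/\gamma\le e^{-4L}$ for large $C_0$. Apply Theorem 1(b) with $e^{-4L}$ in place of δ, which multiplies $L$ by at most five. This gives $\mathcal W_1\le2e^{-4L}$.

Put $a=e^{-2L}$. Let $\mathcal N$ be the event that some coordinate of $w_T$ is within $a$ of a boundary between rounding cells. To bound it, pad the last round only. The padding moves a given coordinate by more than $a$ with probability at most $\zeta/a$. Coordinate $j$ of the model in $X_T^{(j)}$ has density at most $1/(2\alpha)$, and $[-2,2]$ contains at most $5/h$ boundaries. Lemma 3 therefore gives

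$$P(\mathcal N)\le d\Big(\frac{13a}{\alpha h}+12\zeta+\frac\zeta a\Big)\le\frac\delta4 .$$

Let $A$ be a union of rounding cells. The function $f(w)=(a-\operatorname{dist}(w,A))_+$ is 1-Lipschitz and equals $a$ on $A$. Also $f(w_T)=0$ unless $w_T\in A$ or $\mathcal N$ occurs. Thus

$$P(w'_T\in A)\le P(w_T\in A)+P(\mathcal N)+\mathcal W_1/a\le P(w_T\in A)+\delta/2 .$$

**Theorem 2(b).** Let $w''$ use the maps $U'_t$ before round $T-W$ and the maps $U_t$ afterwards. Compare $w$ with $w''$ by part (a). Then compare $w''$ with $w'$ by Lemma 1, with failure probability $\delta/2$. ∎

**Corollary 1.** Let $p(w)=P(w+\sigma Z\in A)$. For a unit vector $v$,

$$\langle\nabla p(w),v\rangle=\sigma^{-1}E[\mathbf 1_A(w+\sigma Z)\langle Z,v\rangle].$$

By (4), $\|\nabla p\|\le p\sqrt{2\log(1/p)}/\sigma$. So $\psi=\max(p,\delta)$ satisfies the hypothesis of Theorem 1(a) with $B=\sqrt{2\log(1/\delta)}/\sigma$. Therefore

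$$Ep(w_T)\le e^{\varepsilon+\delta}\big(Ep(w'_T)+\delta\big)\le e^\varepsilon Ep(w'_T)+7\delta .\qquad∎$$

## Appendix E: Proof of Theorem 3

**Step 1: A singular law amplifies a small bias.** We claim that

$$\mathcal W_2(\nu_u,\nu_{u+\epsilon})/\epsilon\to\infty\quad\text{as }\epsilon\downarrow0. \tag{9}$$

Fix $A>0$ and let $Y\sim\nu_u$. Let π be the law of $\lambda Y$ plus an independent uniform variable on $[-\alpha,\alpha]$. It is absolutely continuous, hence singular with respect to $\nu_u$. So there is a smooth compactly supported $g:\mathbb R\to[0,1]$ with

$$\int g\,d\pi\ge\frac12,\qquad\Big(\int g^2d\nu_u\Big)^{1/2}\le\frac{\alpha}{4A}.$$

Let $f$ be a primitive of $g$. Since $f$ is nondecreasing, raising the means of all bits increases its expectation at least as much as raising only the mean of the leading bit. Hence

$$\int f\,d\nu_{u+\epsilon}-\int f\,d\nu_u\ge\frac\epsilon2E[f(\lambda Y+\alpha)-f(\lambda Y-\alpha)]=\epsilon\alpha\int g\,d\pi\ge\frac{\alpha\epsilon}2 .$$

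If $\mathcal W_2\le A\epsilon$, Taylor's formula under an optimal coupling bounds the left side by $\alpha\epsilon/4+\|g'\|_\infty A^2\epsilon^2/2$. This is a contradiction for small $\epsilon$, which proves (9).

Choose $n$ so that $\epsilon=1/n$ satisfies $u+\epsilon\le\rho$ and $\mathcal W_2(\nu_u,\nu_{u+\epsilon})\ge(3/\ell+2)\epsilon$.

**Step 2: The loss.** For $i\in\{0,1\}$, let $\mathcal A_i$ be the set of $w\in\mathbb R^d$ whose empirical distribution of coordinates is within $\epsilon$ of $\nu_{u+i\epsilon}$ in $\mathcal W_2$. These two sets are at Euclidean distance at least $3\epsilon\sqrt d/\ell$. On both, the affine function $\Lambda(w)=\epsilon\langle\mathbf 1,w-u\mathbf 1\rangle$ satisfies $|\Lambda|\le2\epsilon^2d$.

We use Wells' extension theorem [21]. Values Φ and vectors Γ given on a closed subset of $\mathbb R^d$ extend to a function with $\ell$-Lipschitz gradient, equal to Γ on that subset, provided that for all $x,y$ in the subset

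$$\Phi(y)-\Phi(x)-\tfrac12\langle\Gamma(x)+\Gamma(y),y-x\rangle\le\frac\ell4\|x-y\|^2-\frac{\|\Gamma(x)-\Gamma(y)\|^2}{4\ell}.$$

Prescribe $(\Phi,\Gamma)=(0,0)$ on $\mathcal A_0$ and $(\Lambda,\epsilon\mathbf 1)$ on $\mathcal A_1$. Within either set the left side is zero. Across the sets it equals $\pm(\Lambda(x)+\Lambda(y))/2$, which is at most $2\epsilon^2d$, while the right side is at least $2\epsilon^2d/\ell$. So the extension Φ exists.

A record is a pair $(x,b)$ with $x\in\mathbb R^d$ and $b\in\{0,1\}$. Its loss is

$$\tfrac12\|w-x\|^2-b\,\Phi(w).$$

Client 1 holds $n-1$ copies of $(u\mathbf 1,0)$ and the record $((u+i)\mathbf 1,0)$, where $i\in\{0,1\}$ is the secret. Client 2 holds $n$ copies of $(u\mathbf 1,1)$.

The update of client 1 is the constant $(u+i\epsilon)\mathbf 1$. The update of client 2 is the projection of $u\mathbf 1+\nabla\Phi(w)$ onto the box. It is $\ell$-Lipschitz and does not depend on the secret. It equals $u\mathbf 1$ on $\mathcal A_0$ and $(u+\epsilon)\mathbf 1$ on $\mathcal A_1$. Properties 1 and 2 follow.

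**Step 3: Persistence.** Choose $T_0\ge1$ with $2\lambda^{T_0}\le\epsilon/2$. Consider the ideal run in which all bits are independent with mean $u+i\epsilon$. For $s\ge T_0$, its coordinates are within $\epsilon/2$ of $d$ independent samples from $\nu_{u+i\epsilon}$.

For laws on $[-1,1]$, $\mathcal W_2^2$ is at most four times the uniform distance between the distribution functions. For the empirical law of $d$ independent samples, that distance exceeds $x$ with probability at most $2e^{-2dx^2}$ [22]. Take $x=\epsilon^2/16$ and a union bound over $s$. The ideal run then lies in $\mathcal A_i$ for all $T_0\le s\le T$, except with probability $2Te^{-d\epsilon^4/128}$.

Client 2 reads only models from time $T_0$ onward. On the event above, the real and ideal runs therefore coincide when they use the same rounding randomness. The empirical law of $[w_T]_h$ is then within $3\epsilon/2$ of $\nu_{u+i\epsilon}$. The two candidate laws are at least $5\epsilon$ apart, so the nearer one identifies $i$. ∎
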